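\documentclass{llncs}
\usepackage{amsmath,amssymb,stmaryrd,xspace}

\newcommand{\dtmc}{\mathcal{M}}
\newcommand{\PCTL}{\textsf{\small PCTL}\xspace}
\newcommand{\HyperPCTL}{\textsf{\small HyperPCTL}\xspace}
\newcommand{\PSPACE}{\textsf{\small PSPACE}\xspace}
\newcommand{\AP}{\mathsf{AP}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\tpm}{\mathbf{P}}
\newcommand{\tru}{\mathtt{true}}
\newcommand{\U}{\mathbin{\mathcal{U}}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\DeclareMathOperator{\pdet}{pdet}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{HyperPCTL Model Checking without Equation Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
\'Abrah\'am and Bonakdarpour showed that model checking \HyperPCTL on finite
discrete-time Markov chains takes polynomial time for each fixed formula, and
is \PSPACE-hard when the formula varies. We give a short, self-contained proof
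of the polynomial bound, in the bit model with rational transition
probabilities. It rests on one identity: one plus an until probability is the
ratio of the lowest nonzero coefficients of two characteristic polynomials.
No graph analysis, uniqueness argument or linear equation solver is needed.
Combined with known parallel algorithms for integer matrices, the same
procedure runs in polynomial space when the formula is part of the input, even
with binary step bounds. With the original hardness reduction, which we recall,
this shows that the problem is \PSPACE-complete.
\end{abstract}

\section{Introduction}

In 1994, Hansson and Jonsson~\cite{hj94} introduced \PCTL, whose formulas bound
the probability that a run of a discrete-time Markov chain (DTMC) has a temporal
property. Requirements that compare several runs, called
\emph{hyperproperties}~\cite{cs10}, lie beyond its reach. To capture them,
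\'Abrah\'am and Bonakdarpour~\cite{ab18} added quantifiers over states and
arithmetic on probabilities, obtaining \HyperPCTL. Their main result is that
every fixed formula of this logic can be checked in time polynomial in the size
of the DTMC. They also proved \PSPACE-hardness for varying formulas, and left
open whether polynomial space suffices.

The difficulty of the upper bound lies in the unbounded until operator. Its
probability is an infinite sum, which has to be found exactly because formulas
can test equality. Take a chain in which $s_0$ moves to $s_0$, $s_1$, $s_2$ with
probabilities $1/2$, $1/6$, $1/3$, and in which $s_1$ and $s_2$ are absorbing.
The probabilities $x_i$ of reaching $s_2$ from $s_i$ satisfy
\[
x_0=\tfrac12x_0+\tfrac16x_1+\tfrac13x_2,\qquad x_1=x_1,\qquad x_2=1,
\]
but these equations do not determine them. The usual
treatment~\cite[Chap.~10]{bk08}, on which \cite{ab18} relies, therefore has three
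parts. A graph search finds states of probability zero. A separate argument
shows that the remaining equations have a unique solution. Finally, one invokes
the theorem that Gaussian elimination can be carried out on numbers of
polynomial length~\cite{e67,b68}.

In this paper, we replace the three parts by a formula. Write the equations as
$x=Ax+v$, and let $e_s$ be the unit vector of state $s$. Whether or not $I-A$ is
singular, the probability sought is
\[
x(s)=\frac{\pdet(I-A+v\,e_s^{\top})}{\pdet(I-A)}-1,
\]
where $\pdet(C)$ is the lowest nonzero coefficient of the polynomial
$\det(tI+C)$. The formula follows from a geometric series, and Newton's
identities evaluate it. The polynomial-time bound then follows by evaluating the
semantics rule by rule, with no appeal to \PCTL model checking or to any cited
algorithm.

The simplification concerns the upper bound. The use of self-composition and of
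induction on the formula comes from~\cite{ab18}. So does the hardness reduction,
which is already very short and is only recalled here. The algebraic ingredients
are classical and are credited in Section~\ref{sec:related}. As a by-product, we
answer the question of~\cite{ab18}: the model checking problem is in \PSPACE.
This addition uses published parallel algorithms for integer matrices, and
nothing else in the paper depends on it.

\paragraph{Organization} Section~\ref{sec:hpctl} recalls the logic.
Section~\ref{sec:closed} derives closed forms for path probabilities, and
Section~\ref{sec:mc} turns them into complexity bounds.
Section~\ref{sec:related} compares the argument with earlier work, and
Section~\ref{sec:concl} concludes.

\section{HyperPCTL}
\label{sec:hpctl}

We work with the full logic of~\cite{ab18}. In particular, quantifiers and
probability operators may be nested in any order.

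\begin{definition}
A \emph{DTMC} $\dtmc=(S,\tpm,\AP,L)$ consists of a finite set $S\neq\emptyset$
of states, a stochastic matrix $\tpm$ indexed by $S$, a set $\AP$ of atomic
propositions, and a labeling $L:S\to2^{\AP}$. For $d\geq0$, its
\emph{$d$-ary self-composition} has state set $S^d$ and transition matrix
$Q_d(s,s')=\prod_{i=1}^d\tpm(s_i,s_i')$.
\end{definition}

For $d=0$, the only state is the empty tuple $()$, and $Q_0=(1)$. In complexity
statements, transition probabilities are rational, all numbers are written in
binary, and $|\dtmc|$ and $|\psi|$ are the lengths of the encodings of a DTMC
and a formula.

\subsection{Syntax}

State formulas $\psi$, probability expressions $p$ and path formulas $\varphi$
are given by
\[
\begin{array}{lll}
\psi&::=&\forall\sigma.\psi\mid\exists\sigma.\psi\mid\tru\mid a_\sigma\mid
\psi\wedge\psi\mid\neg\psi\mid p\sim p\\
p&::=&\pr(\varphi)\mid c\mid p+p\mid p-p\mid p\cdot p\\
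\varphi&::=&\bigcirc\psi\mid\psi\U\psi\mid\psi\U^{[k_1,k_2]}\psi
\end{array}
\]
Here $\sigma$ is a state variable, $a\in\AP$, $c\in\mathbb{Q}$,
${\sim}\in\{<,\leq,=,\geq,>\}$, and $0\leq k_1\leq k_2$ are integers. A
\emph{sentence} is a state formula without free variables. To handle all path
formulas at once, we read $\bigcirc\psi$ as $\tru\U^{[1,1]}\psi$, and
$\psi_1\U\psi_2$ as $\psi_1\U^{[0,\infty]}\psi_2$.

\subsection{Semantics}
\label{sec:semantics}

Fix a DTMC and a sentence. An occurrence of a state formula or probability
expression under $d$ quantifiers is evaluated at tuples $s\in S^d$, where $s_i$
belongs to the $i$th enclosing quantifier, counted from the outside. Its values
form a column vector $\sem{\cdot}$ indexed by $S^d$, which we call its
\emph{table}. Truth values are $0$ and $1$, and $[E]$ is the truth value of a
statement $E$. With $\circ\in\{+,-,\cdot\}$, the rules are
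\begin{equation}
\label{eq:rules}
\begin{aligned}
\sem{\forall\sigma.\psi}(s)&=\min_{r\in S}\sem{\psi}(s,r),&
\sem{\exists\sigma.\psi}(s)&=\max_{r\in S}\sem{\psi}(s,r),\\
\sem{\tru}(s)&=1,&
\sem{\psi_1\wedge\psi_2}(s)&=\sem{\psi_1}(s)\cdot\sem{\psi_2}(s),\\
\sem{a_\sigma}(s)&=[a\in L(s_i)],&
\sem{p_1\sim p_2}(s)&=\big[\sem{p_1}(s)\sim\sem{p_2}(s)\big],\\
\sem{\neg\psi}(s)&=1-\sem{\psi}(s),&
\sem{p_1\circ p_2}(s)&=\sem{p_1}(s)\circ\sem{p_2}(s),\\
\sem{c}(s)&=c,
\end{aligned}
\end{equation}
where $i$ is the position of the quantifier that binds $\sigma$. Further,
$\sem{\pr(\psi_1\U^{[k_1,k_2]}\psi_2)}(s)$ is the probability that a path
$\pi[0]\pi[1]\cdots$ of the $d$-ary self-composition, started at $s$, has a
\emph{witness}: an integer $k\in[k_1,k_2]$ such that $\psi_2$ holds at $\pi[k]$
and $\psi_1$ holds at $\pi[0],\ldots,\pi[k-1]$. For a sentence $\psi$, we write
$\dtmc\models\psi$ if $\sem{\psi}()=1$. This is the semantics of~\cite{ab18} in
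vector notation.

\section{Path Probabilities in Closed Form}
\label{sec:closed}

Consider a path formula with operands $\psi_1,\psi_2$ under $d$ quantifiers, and
put
\[
u=\sem{\psi_1},\qquad v=\sem{\psi_2},\qquad
B=\diag(u)\,Q_d,\qquad A=(I-\diag(v))\,B.
\]
Thus $B$ retains the transitions out of tuples satisfying $\psi_1$, and $A$
those out of tuples satisfying $\psi_1\wedge\neg\psi_2$. We start with the
usual first-visit decomposition.

\begin{lemma}
\label{lem:series}
For finite or infinite $k_2$,
\begin{equation}
\label{eq:series}
\sem{\pr(\psi_1\U^{[k_1,k_2]}\psi_2)}=\sum_{j=0}^{k_2-k_1}B^{k_1}A^jv.
\end{equation}
\end{lemma}

\begin{proof}
For $0\leq j\leq k_2-k_1$, the least witness of a path is $k_1+j$ exactly when
its first $k_1$ tuples satisfy $\psi_1$, the next $j$ satisfy
$\psi_1\wedge\neg\psi_2$, and the next one satisfies $\psi_2$. From $s$, this
event has probability $(B^{k_1}A^jv)(s)$. The events for different $j$ are
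disjoint.\qed
\end{proof}

It remains to sum the infinite series. The \emph{pseudo-determinant} $\pdet(C)$
of a square matrix $C$ is the nonzero coefficient of lowest degree in the monic
polynomial $\det(tI+C)$.

\begin{lemma}
\label{lem:ratio}
For every $s\in S^d$, with $e_s$ the unit vector of $s$,
\begin{equation}
\label{eq:ratio}
\sem{\pr(\psi_1\U\psi_2)}(s)=\frac{\pdet(I-A+v\,e_s^{\top})}{\pdet(I-A)}-1.
\end{equation}
\end{lemma}

\begin{proof}
Let $x$ be the probability on the left and $\alpha\neq0$ the quotient on the
right. For $t>0$, put $M_t=(1+t)I-A$. All entries of the powers of $A$ lie in
$[0,1]$, so the geometric series $\sum_{j\geq0}(1+t)^{-j-1}A^j$ converges and is
the inverse of $M_t$. For any vector $y$, the matrix $I+y\,e_s^{\top}$ agrees
with $I$ outside column $s$, so its determinant is $1+y(s)$. Taking
$y=M_t^{-1}v$ gives
\[
\frac{\det(M_t+v\,e_s^{\top})}{\det M_t}
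=1+\sum_{j\geq0}\frac{(A^jv)(s)}{(1+t)^{j+1}}.
\]
Let $t\downarrow0$. By monotone convergence and Lemma~\ref{lem:series}, the right
side tends to $1+x\in[1,2]$. By the definition of $\pdet$, the left side is
$t^{h}(\alpha+o(1))$ for some integer $h$. The limit is finite and nonzero, so
$h=0$ and $\alpha=1+x$.\qed
\end{proof}

Pseudo-determinants can be read off from traces, by Le Verrier's method.

\begin{lemma}
\label{lem:pdet}
The pseudo-determinant of a rational $N\times N$ matrix $C$ can be computed in
polynomial time.
\end{lemma}

\begin{proof}
Let $D$ be the product of the denominators in $C$, so that $Z=DC$ is an integer
matrix. Write $\det(tI+Z)=\sum_{k=0}^Nc_kt^{N-k}$. Then $\pdet(C)=c_r/D^r$ for
the largest $r$ with $c_r\neq0$. The $c_k$ are integers, and they are the
elementary symmetric functions of the eigenvalues of $Z$. Newton's identities
\[
c_0=1,\qquad c_k=\frac1k\sum_{i=1}^k(-1)^{i-1}c_{k-i}\tr(Z^i)
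\quad(1\leq k\leq N)
\]
yield them in polynomially many operations. Let $H$ be the largest sum of
absolute values in a row of $Z$. In absolute value, the entries of $Z^i$ are at
most $H^i$ and the eigenvalues are at most $H$, whence $|c_k|\leq(1+H)^N$. So
all integers in the computation have polynomial length.\qed
\end{proof}

\paragraph{Example} For the chain of the introduction, $v=(0,0,1)^{\top}$, and
the rows of $A$ are $(\frac12,\frac16,\frac13)$, $(0,1,0)$ and $(0,0,0)$. We find
\begin{align*}
\det(tI+I-A+v\,e_{s_0}^{\top})&=t^3+\tfrac32t^2+\tfrac56t,\\
\det(tI+I-A)&=t^3+\tfrac32t^2+\tfrac12t.
\end{align*}
Hence $s_2$ is reached from $s_0$ with probability $\frac{5/6}{1/2}-1=\frac23$.
The trap $s_1$ never has to be identified: it contributes a factor $t$ to both
polynomials.

\section{HyperPCTL Model Checking}
\label{sec:mc}

Given $\dtmc$ and a sentence $\psi$, the algorithm computes the tables of the
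state formulas and probability expressions in $\psi$, innermost first:
\begin{enumerate}
\item for the probability of a next or bounded until formula, it evaluates the
finite sum~\eqref{eq:series};
\item for the probability of an unbounded until formula, it
evaluates~\eqref{eq:ratio};
\item in every other case, it applies the defining rule in~\eqref{eq:rules}.
\end{enumerate}
It returns $\sem{\psi}()$. The next two statements are Theorems~1 and~2
of~\cite{ab18}.

\begin{theorem}
\label{thm:poly}
\HyperPCTL model checking is decidable for DTMCs with rational transition
probabilities. For each fixed sentence $\psi$, whether $\dtmc\models\psi$ is
decided in time polynomial in $|\dtmc|$.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:series} and~\ref{lem:ratio}, all tables are rational and the
algorithm computes them correctly. Now fix $\psi$. Every depth $d$ and every
finite step bound is then a constant, so each table and each matrix $Q_d$ has
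polynomially many entries. Each step takes time polynomial in the length of
$\dtmc$ and of the tables it reads. Indeed, step~1 is a fixed number of matrix
sums and products, step~2 applies Lemma~\ref{lem:pdet} twice per entry, and
step~3 needs one elementary operation, or a scan of $S$, per entry. The number
of steps is fixed, and a composition of a fixed number of polynomial-time
computations takes polynomial time.\qed
\end{proof}

Rationality serves only to measure time in bits. Lemmas~\ref{lem:series}
and~\ref{lem:ratio} hold for real transition probabilities. If Newton's
identities are applied to $C$ itself, a fixed sentence is decided for such
chains by polynomially many arithmetic operations and comparisons.

\begin{theorem}
\label{thm:hard}
When the sentence is part of the input, \HyperPCTL model checking is
\PSPACE-hard. This holds for a fixed two-state DTMC and sentences that use only
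quantifiers, atomic propositions and Boolean connectives.
\end{theorem}

\begin{proof}
We recall the reduction of~\cite{ab18}. Take two absorbing states, exactly one
of which is labeled $a$. In a closed quantified Boolean formula, replace the
quantifier on each variable $x_i$ by the same quantifier on $\sigma_i$, and each
atom $x_i$ by $a_{\sigma_i}$. As $\sigma_i$ ranges over the two states,
$a_{\sigma_i}$ ranges over the two truth values. Hence truth is preserved, as is
the number of quantifiers. Deciding the truth of quantified Boolean formulas is
\PSPACE-complete~\cite{sm73}.\qed
\end{proof}

This completes the proofs of the two theorems of~\cite{ab18}. For the matching
space bound, we use two standard facts. Space means work space, so input and
output are not counted.
\begin{description}
\item[(F1)] On inputs of length at most $R$, space $O(\log^2R)$ suffices to
compare integers, to add a list of integers, to multiply a list of integers or
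integer matrices, and to compute the characteristic polynomial of an integer
matrix. These tasks are in logspace-uniform
$\mathsf{NC}^2$~\cite{bcp83,b84,c85}, which gives the space bound by~\cite{b77}.
\item[(F2)] Suppose each of $q$ computations reads the input and the outputs of
earlier ones, uses space $w\geq\log R$, and reads and writes strings of length
at most $R$. Then the last output can be produced in space $O(qw)$. One stores
no intermediate output, and recomputes each of its bits on demand.
\end{description}

\begin{theorem}
\label{thm:space}
Given a DTMC $\dtmc$ with rational transition probabilities and a sentence
$\psi$, with constants and step bounds in binary, whether $\dtmc\models\psi$ can
be decided in space $O(|\psi|^3\log^2|\dtmc|)$. Hence this problem is
\PSPACE-complete.
\end{theorem}

\begin{proof}
Put $m=|\dtmc|\geq2$ and $\ell=|\psi|$. All implied constants below are
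absolute. We run the same algorithm, representing rationals as unreduced
fractions with positive denominators.

We first bound the lengths of the numbers. At depth $d\leq\ell$, a table has
$N=|S|^d\leq m^\ell$ entries, and every finite step bound is at most $2^\ell$.
Let $\delta\leq2^m$ be the product of the denominators in $\tpm$, and put
$D=\delta^d$. Each entry of $DQ_d$ is a product of $d$ entries of the integer
matrix $\delta\tpm$, so $DA$ and $DB$ are integer matrices. In step~1, we use the
denominator $D^{k_2}$ and the vector of numerators
\[
\sum_{j=0}^{k_2-k_1}D^{k_2-k_1-j}\,(DB)^{k_1}(DA)^jv,
\]
whose entries lie in $[0,D^{k_2}]$. In step~2, each of the two matrices $C$
in~\eqref{eq:ratio} gives an integer matrix $DC$ with absolute row sums at most
$3D$. As in Lemma~\ref{lem:pdet}, $\pdet(C)=c_r/D^r$, where $r\leq N$ and all
coefficients of $\det(tI+DC)$ have absolute value at most $(1+3D)^N$. Thus the
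values of each $\pr(\varphi)$ have $m^{O(\ell)}$ bits. Nesting does not affect
this bound, because $u$ and $v$ are Boolean.

Next, take two fractions whose numerators and denominators have at most
$\beta_1$ and $\beta_2$ bits, respectively. Their sum, difference and product
need integers of at most $\beta_1+\beta_2+1$ bits. A probability expression is an
arithmetic tree with at most $\ell$ leaves of the form $c$ or $\pr(\varphi)$, so
its values also have $m^{O(\ell)}$ bits. Fractions are compared by cross
multiplication.

Each step now splits into a constant number of passes. A pass either scans and
copies data with the help of counters, or applies an operation from (F1) to
every item of a list. Such passes first form $D$, $DA$ and $DB$. Step~1 then
lists the factors of each summand, multiplies them, and adds the results. Step~2
lists the matrices $DC$, computes the polynomials $\det(tI+DC)$, selects their
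lowest nonzero coefficients, and forms the fractions. Step~3 consists of scans
and entrywise arithmetic. By the bounds above, all these lists have length at
most some $R=m^{O(\ell)}$, so each pass uses space
$O(\log^2R)=O(\ell^2\log^2m)$. There are $O(\ell)$ passes, and (F2) gives the
stated bound. Completeness follows from Theorem~\ref{thm:hard}.\qed
\end{proof}

\section{Related Work}
\label{sec:related}

\emph{Model checking of Markov chains} by graph analysis and linear equations
goes back to~\cite{hj94,cy95}; see~\cite{bk08} for a textbook account. State
elimination~\cite{d04} is an alternative, but a polynomial bit bound for it
again requires control of the intermediate fractions. In
Lemma~\ref{lem:pdet}, that control is immediate, since the computation is built
from powers of one integer matrix and the coefficients of its characteristic
polynomial. The gain is in the proof: we make no claim that~\eqref{eq:ratio} is
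faster in practice than solving equations.

\emph{The algorithm of \'Abrah\'am and Bonakdarpour}~\cite{ab18} renames the $n$
quantified variables and evaluates all subformulas in the $n$-ary
self-composition. Relating this to the semantics requires the observation that
unused coordinates do not matter, which tables indexed by $S^d$ make
unnecessary. Lemma~\ref{lem:series} also repairs a slip in Algorithm~3 of the
arXiv version of~\cite{ab18}. Its bounded until case adds the probabilities of
overlapping events, and returns $2$ for $\pr(\tru\U^{[0,1]}\tru)$.

\emph{Determinantal formulas} for Markov chains have a long history, and we do
not claim the ingredients of Lemma~\ref{lem:ratio} as new. Letting a discount
vanish is a classical device, used for example by Blackwell~\cite{b62}. Borodin,
Cook and Pippenger~\cite{bcp83} apply parallel determinant algorithms to
stochastic matrices in order to simulate space-bounded probabilistic machines.
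Closest to our argument, Chebotarev and Agaev~\cite{ca02} obtain the long-run
transition matrix from the lowest coefficients of the adjugate and the
determinant of $tI+I-\tpm$, and compute these by the Le Verrier--Faddeev
recurrence. Vrabel~\cite{v26} extends the matrix determinant lemma to
pseudo-determinants using the Drazin inverse, under compatibility conditions on
the perturbation. Lemma~\ref{lem:ratio} is a variant of these identities. It
needs no information on the zero eigenvalue, because the limit is known in
advance to lie in $[1,2]$. The trace method of Lemma~\ref{lem:pdet} also
underlies Csanky's parallel algorithm~\cite{c76}.

\emph{Space bounds} obtained by running a parallel algorithm on an exponentially
large product are well established. Baier et al.~\cite{bkkmw} derive one in this
way for Markov chains and \textsf{\small LTL}. Theorem~\ref{thm:space} applies
the technique to the self-composition; we know of no earlier statement of that
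theorem. For the related logic \textsf{\small HyperSt}$^2$ on stochastic games
with memoryless deterministic strategies, Gerlach, L\"oding and
\'Abrah\'am~\cite{gla25} prove \PSPACE-completeness for a fixed number of state
quantifiers and ask about the general case. On Markov decision processes with
unrestricted schedulers, \HyperPCTL model checking is undecidable~\cite{abbd20}.

\section{Conclusion and Future Work}
\label{sec:concl}

Every path probability in \HyperPCTL is given by a finite sum of matrix products
or by a ratio of two pseudo-determinants. With these closed forms, the semantics
of the logic is itself a model checking algorithm. On finite DTMCs with rational
transition probabilities, it runs in polynomial time for each fixed sentence,
and it can be implemented in polynomial space in general.

The hardness reduction uses unboundedly many quantifier alternations and no
probabilities. A natural next step is a finer classification by the number of
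alternations and the nesting depth of probability operators. Another is to carry
the space bound over to the setting of~\cite{gla25}.

\end{document}
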